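# Randomized Swapping for High-Dimensional Sparse Regression with Correlated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the support of a $k$-sparse vector in $\mathbb R^p$ from noisy, correlated linear measurements. Vats and Baraniuk proved that a local search, SWAP, succeeds under a correlation condition once the number of observations is of order $\log\binom pk$. They left its number of iterations open. We show that a randomized variant, RSWAP, needs only order $\sqrt k\log p$ observations and $O(k)$ iterations. This holds for the same fixed matrices and sub-Gaussian noise, and under a weaker correlation condition. For SWAP itself, we prove an $O(k)$ iteration bound that is independent of the dynamic range of the coefficients. We also show that the order $\log\binom pk$ cannot be lowered if SWAP must succeed from every initial support, and that it drops to $\log p$ when the correlation condition holds on average.

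## 1 Introduction

In gene expression analysis, imaging, and signal processing, one often observes $y=X\beta^*+w$ and wants the locations of the $k$ non-zero entries of $\beta^*$. Correlations among the columns of $X$ make this difficult, since an irrelevant column can imitate the relevant ones.

The SWAP algorithm of Vats and Baraniuk (2013) holds a set of $k$ variables and repeatedly makes the single exchange that most reduces the least-squares loss. Its guarantee only involves sets of at most $2k$ columns that contain the true support. If a correlation parameter $\gamma_k$ is below one and a restricted eigenvalue $\rho_{2k}$ is positive, then SWAP finds the true support from any starting point, provided that $n\beta_{\min}^2/\sigma^2$ is at least of order $\log\binom pk$. Here $n$ is the number of observations, $\beta_{\min}$ is the smallest non-zero magnitude, and $\sigma$ is the noise level.

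This theorem leaves two gaps. Exhaustive search needs only order $\log p$, which is smaller by a factor of about $k$. Moreover, the theorem does not show that SWAP runs in polynomial time. We reduce the first gap to $\sqrt k$ and close the second.

### 1.1 RSWAP: Overview

The factor $k$ comes from reusing the data. A support chosen with the help of $y$ can be aligned with the noise, and small errors on its $k$ variables can combine into a large error on one of them. RSWAP limits this effect by adding fresh artificial noise before each exchange.

We measure correlations by parameters $\theta_1\ge\theta_2\ge\dots\ge\theta_k$, where $\theta_k^2\le\gamma_k$, and prove the following.

- **(P1)** If $\theta_k<1$, RSWAP recovers the support with order $\sqrt k\log p$ observations and $O(k)$ iterations (Theorem 5, our main result).
- **(P2)** If $\theta_\tau<1$, SWAP recovers the support from every initialization with order $\min\{\tau\log p,\log\binom pk\}$ observations and $O(k)$ iterations (Theorem 3).
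- **(P3)** Under $\gamma_k<1$ alone, SWAP can have a false stopping point with order $\log\binom pk$ observations (Theorem 4).

In the table, $\rho_{2k}$ is bounded away from zero and the correlation parameter is bounded away from one.

| Result | Condition | Order of $n\beta_{\min}^2/\sigma^2$ | Iterations |
|---|---|---|---|
| Vats and Baraniuk, §4.3.2 | $\gamma_k<1$ | $\log\binom pk$ | open |
| Vats and Baraniuk, §4.3.4 | $\nu_d<1$ | $k+\log p$ | $2^k$ |
| Theorem 3 (SWAP) | $\theta_k<1$ | $\log\binom pk$ | $O(k)$ |
| Theorem 3 (SWAP) | $\theta_1<1$ | $\log p$ | $O(k)$ |
| **Theorem 5 (RSWAP)** | $\theta_k<1$ | $\sqrt k\log p$ | $O(k)$ |

The condition on $\nu_d$ in the second row is designed to prevent any irrelevant variable from ever entering the estimate. We make no assumption of that kind.

### 1.2 Related Work

Most other analyses of exchange methods assume nearly orthogonal or random columns. Jain et al. (2011) treat orthogonal matching pursuit (OMP) with replacement under the restricted isometry conditions $\delta_{2k}<0.499$ and $\delta_2<0.002$. Axiotis and Sviridenko (2021) allow larger condition numbers by enlarging the support. Zhu et al. (2020) analyze multiple exchanges under sparse eigenvalue and restricted orthogonality conditions, and Gamarnik and Zadik (2017) analyze local search for independent Gaussian entries. The iteration bounds in these works depend on a target accuracy or on the size of the signal.

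Thresholded Lasso (van de Geer et al., 2011) and forward-backward selection (Zhang, 2011a) require eigenvalue conditions on cones or on more than $2k$ columns. Herzet et al. (2013) give recovery conditions in terms of projected columns for forward methods. We know of no earlier polynomial-time guarantee under $\gamma_k<1$ and $\rho_{2k}>0$ alone.

The idea of perturbing the data to permit its reuse comes from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016), where $T$ adaptive queries cost a factor of about $\sqrt T$. See also Tian and Taylor (2018). Our $t^{1/4}$ perturbation schedule is the one that Russo and Zou (2016) use for scalar Gaussian queries. Here each iteration compares $k(p-k)$ statistics, the rows of $X$ are fixed, and the noise need not be Gaussian, so we prove the required bound directly (Lemma 8). Its ingredients are:

- Stein's (1986) integration by parts;
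- a Fisher information bound for quantized observations, as in Barnes et al. (2020);
- the regularizing effect of Gaussian convolution, as in Wang and Wang (2016).

Our iteration count combines a standard estimate from greedy approximation (DeVore and Temlyakov, 1996) with Hardy's inequality. Zhang (2011b) obtained an $O(k)$ count for OMP under restricted isometry.

## 2 RSWAP: Problem Formulation

We observe $y=X\beta^*+w\in\mathbb R^n$ and make the following assumptions.

- **(A1)** The support $S^*$ of $\beta^*$ has known size $k$, with $1\le k<p$. Its variables are *active* and the others are *inactive*. We write $\beta_{\min}=\min_{j\in S^*}|\beta^*_j|$.
- **(A2)** The matrix $X$ is fixed, and $\|X_j\|_2^2=n$ for all $j$.
- **(A3)** The entries of $w$ are independent and centered, and $\mathbb Ee^{tw_a}\le e^{t^2\sigma^2/2}$ for all $t$, where $\sigma>0$.
- **(A4)** The restricted eigenvalue
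$$\rho=\rho_{2k}=\min\{\lambda_{\min}(X_U^TX_U/n):U\supseteq S^*,\ |U|\le2k\}$$
is positive. By (A2), $\rho\le1$.

Let $\Pi[A]$ be the orthogonal projection onto the span of the columns in $A$, and let $\Pi^\perp[A]=I-\Pi[A]$. The loss of $A$ for a response $v$ is $\mathcal L(A;v)=\|\Pi^\perp[A]v\|_2^2$.

A *support* is a set of $k$ variables. For a support $S$ we write
$$F=S\setminus S^*,\qquad M=S^*\setminus S,\qquad d=|F|=|M|.$$
We abbreviate $S\setminus\{i\}$ to $S-i$, and $(S\setminus\{i\})\cup\{j\}$ to $S-i+j$. Throughout, $\delta\in(0,1/2]$ is a failure probability. Since $X$ is fixed, each condition on $n$ below can also be read as a condition on $\beta_{\min}$.

Section 3 describes the algorithms, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 3 RSWAP: Detailed Description

For $i\in S$ and $l\notin S-i$, define the unit vector
$$u_{l|S-i}=\frac{\Pi^\perp[S-i]X_l}{\|\Pi^\perp[S-i]X_l\|_2}.$$
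The denominator is positive by (A4). For $j\notin S$,
$$\mathcal L(S;v)-\mathcal L(S-i+j;v)=\langle u_{j|S-i},v\rangle^2-\langle u_{i|S-i},v\rangle^2.\tag{1}$$
SWAP makes the exchange that maximizes (1) with $v=y$, and stops when the maximum is not positive. RSWAP ranks exchanges by the score
$$s_{ij}(S;v)=|\langle u_{j|S-i},v\rangle|-|\langle u_{i|S-i},v\rangle|.$$
The score has the same sign as (1), but its sensitivity to noise does not grow with the coefficients.

> **Algorithm 1:** RSWAP$(y,X,S^{(1)},\sigma,T_{\max})$
>
> 1. Draw independent vectors $g_0,g_1,\dots,g_{T_{\max}}\sim N(0,I_n)$.
> 2. For $t=1,\dots,T_{\max}$:
>    - Set $y_t=y+3\sigma g_0+\sigma t^{1/4}g_t$.
>    - Find $i\in S^{(t)}$ and $j\notin S^{(t)}$ maximizing $s_{ij}(S^{(t)};y_t)$, breaking ties in a fixed order.
>    - Set $S^{(t+1)}=S^{(t)}-i+j$.
> 3. Return a visited support with the smallest loss $\mathcal L(\cdot\,;y)$.

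### 3.1 Selecting the Inputs

The initial support must not depend on $w$; the choice $\{1,\dots,k\}$ will do. Any upper bound on the noise parameter can serve as $\sigma$. The perturbation schedule does not involve $T_{\max}$, so it is safe to run more iterations than necessary.

### 3.2 Computational Complexity

An iteration of RSWAP uses the same inner products as an iteration of SWAP, and therefore takes polynomial time. The total cost of either method is governed by its number of iterations.

## 4 Theoretical Analysis of SWAP and RSWAP

We first record the benchmark set by exhaustive search. We then define the correlation parameters and state the main results.

### 4.1 Exhaustive Search Decoder

Define the noiseless loss and the excess loss by
$$D(S)=\mathcal L(S;X\beta^*),\qquad \Delta(S)=\mathcal L(S;y)-\mathcal L(S^*;y).$$
The following is a two-sided form of a known estimate (Wainwright, 2009; Vats and Baraniuk, 2013).

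**Proposition 1.** *Suppose $n\ge1000\,\sigma^2\log(p/\delta)/(\rho\beta_{\min}^2)$. With probability at least $1-\delta/2$, every support satisfies*
$$0.8\,D(S)\le\Delta(S)\le1.21\,D(S).\tag{2}$$
*In particular, $S^*$ is the unique minimizer of the loss.*

### 4.2 The Correlation Parameters

With $\Sigma^A=X^T\Pi^\perp[A]X/n$, the parameter of Vats and Baraniuk is
$$\gamma_k=\max_{S\ne S^*}\min_{i\in F}\frac{\big\|\Sigma^{S-i}_{i,M}(\Sigma^{S-i}_{M,M})^{-1}\big\|_1^2}{\Sigma^{S-i}_{i,i}}.\tag{3}$$

For $i\in F$, let
$$c_i(v)=|\langle u_{i|S-i},v\rangle|,\qquad m_i(v)=\max_{j\in M}|\langle u_{j|S-i},v\rangle|.$$
By (1), the best exchange of $i$ for an active variable lowers the loss by $m_i(v)^2-c_i(v)^2$.

For a probability vector $\pi$ on $F$, write $\|z\|_\pi^2=\sum_i\pi_iz_i^2$. For $1\le\tau\le k$, define
$$\theta_\tau=\max_{S\ne S^*}\ \sup_{\xi\in\operatorname{span}(X_M)\setminus\{0\}}\ \min_{\pi:\ \max_i\pi_i\le\tau/d}\ \frac{\|c(\xi)\|_\pi}{\|m(\xi)\|_\pi}.\tag{4}$$
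When $\tau=k$, the inner minimum equals $\min_ic_i(\xi)/m_i(\xi)$, so one good exchange is enough. When $\tau=1$, the vector $\pi$ is uniform, so exchanges must be good on average.

**Proposition 2.**

*(a) $\theta_k^2\le\gamma_k$.*

*(b) $\theta_k<1$ if and only if, for every $\xi\in\operatorname{span}(X_{S^*})$ and every support $S$ with $\mathcal L(S;\xi)>0$, some exchange of an inactive variable for an active one strictly lowers $\mathcal L(\cdot\,;\xi)$.*

*(c) If $\rho\ge1/2$, then $\theta_1\le1/(2\rho)$.*

Thus $\theta_k<1$ is necessary and sufficient for the noiseless descent property for which $\gamma_k<1$ is only sufficient.

### 4.3 Statement of the Main Results

We assume (A1)–(A4) throughout.

#### 4.3.1 SWAP with an Arbitrary Initial Support

**Theorem 3.** *Suppose $\theta_\tau<1$ for some $1\le\tau\le k$, and*
$$n\ge\frac{1000\,\sigma^2\Lambda}{(1-\theta_\tau)^2\rho^2\beta_{\min}^2},\qquad \Lambda=\min\left\{\frac\tau\rho\log\frac p\delta,\ \log\frac{\binom pk}{\delta}\right\}.$$
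*With probability at least $1-\delta$, simultaneously for all initial supports, SWAP outputs $S^*$ after at most*
$$\frac{25k}{\rho(1-\theta_\tau)}$$
*exchanges.*

Take $\tau=k$ and $\delta=1/p$. By Proposition 2(a), this case contains the theorem in §4.3.2 of Vats and Baraniuk, up to the numerical constant. It also answers their question about the number of iterations. Linear growth in $k$ is optimal, since $k$ exchanges are needed from a support disjoint from $S^*$.

#### 4.3.2 A Matching Lower Bound for SWAP

One might suspect that $\log\binom pk$ is an artifact of the union bound. The next result rules this out.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $k$ be even and sufficiently large, let $N\ge2$, let $p=3k/2+1+(k/2-1)N$, and let $n\ge p$. There exist $X$ and $\beta^*$ with*
$$\gamma_k\le0.97,\qquad\rho\ge c,\qquad n\beta_{\min}^2\ge c\,\sigma^2\log\binom pk$$
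*such that, for $w\sim N(0,\sigma^2I_n)$ and with probability tending to one as $k\to\infty$, there is a support disjoint from $S^*$ at which SWAP stops.*

#### 4.3.3 Reducing the Sample Complexity by Randomization

**Theorem 5.** *Suppose $\theta_k<1$, which holds in particular when $\gamma_k<1$. Let*
$$T=\left\lceil\frac{17k}{\rho(1-\theta_k)^2}\right\rceil.$$
*There is an absolute constant $C$ such that, if*
$$n\ge\frac{C\,\sigma^2\sqrt T\,\log(pT/\delta)}{(1-\theta_k)^2\rho^2\beta_{\min}^2},$$
*then RSWAP, started from any fixed support and run for $T_{\max}\ge T$ iterations, outputs $S^*$ with probability at least $1-\delta$.*

For fixed $\rho$ and $\theta_k$, and $\delta=1/p$, the condition becomes
$$n\gtrsim\frac{\sigma^2\sqrt k\,\log p}{\beta_{\min}^2}.$$
The theorem applies to the instances of Theorem 4. Hence RSWAP can succeed even when the loss has false local minima. The proof controls the noise only along the path that the algorithm follows.

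### 4.4 Examples

**Correlated blocks.** Let $X^TX/n$ be block diagonal, with correlation $a\in[0,1)$ within each block and one active variable per block. This is the covariance in experiment (E1) of Vats and Baraniuk, and $\rho\ge1-a$.

Let $i\in F$, let $j$ be the active variable in its block, and let $\xi\in\operatorname{span}(X_M)$. If $j\in S$, then $c_i(\xi)=0$. Otherwise
$$\langle u_{i|S-i},\xi\rangle=\langle u_{i|S-i},u_{j|S-i}\rangle\,\langle u_{j|S-i},\xi\rangle.$$
The first factor is the partial correlation $a/(1+ra)$, where $r$ counts the members of $S-i$ in the block. Thus $\theta_1\le a$. For every fixed $a<1$, SWAP attains the order $\log p$ of exhaustive search in $O(k)$ exchanges.

**Diffuse correlations.** Let $H$ be a $k\times k$ orthogonal matrix with entries $\pm k^{-1/2}$. Let $S^*=\{1,\dots,k\}$ and
$$X^TX/n=\begin{pmatrix}I&H/4\\H^T/4&I\end{pmatrix}.$$
At $S=(S^*)^c$, each coefficient vector in (3) is a column of $H/4$, so $\gamma_k\ge k/16$. However, $\rho=3/4$, and Proposition 2(c) gives $\theta_k\le\theta_1\le2/3$. Our condition is therefore strictly weaker than $\gamma_k<1$.

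### 4.5 Discussion

**Remark (The Remaining Gap).** We do not know whether a polynomial-time method can attain order $\log p$ under $\theta_k<1$ alone. We do not claim that $\sqrt k$, or the powers of $\rho$ and $1-\theta_k$, are optimal.

**Remark (Scope of the Lower Bound).** The false support in Theorem 4 depends on the noise. The theorem therefore limits guarantees that cover all initial supports, including data-dependent ones. It does not show that SWAP fails from a fixed initial support.

## 5 Conclusions

Under a weaker correlation condition than the one originally imposed on SWAP, randomized swapping recovers the support in $O(k)$ iterations with order $\sqrt k\log p$ observations. SWAP itself also needs only $O(k)$ iterations, but its guarantee for arbitrary initial supports requires order $\log\binom pk$ in the worst case. Natural next steps are to close the remaining factor $\sqrt k$ and to evaluate RSWAP numerically.

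## Appendix A. Proof of Proposition 1

In all appendices, unlabeled norms are Euclidean, and
$$x_j=X_j/\sqrt n,\qquad\beta=\sqrt n\,\beta^*,\qquad b=\sqrt n\,\beta_{\min},\qquad\xi^*=X\beta^*.$$
We write $x_A=X_A/\sqrt n$. For disjoint $A,A'\subseteq S\cup S^*$, assumption (A4) gives
$$\|\Pi^\perp[A]x_{A'}h\|^2=\min_{h'}\|x_{A'}h+x_Ah'\|^2\ge\rho\|h\|^2.\tag{5}$$
In particular, $D(S)\ge\rho\|\beta_M\|^2\ge\rho db^2$.

Let $\bar w_S=(\Pi[S\cup S^*]-\Pi[S\cap S^*])w$ and $\epsilon_0^2=10\sigma^2\log(p/\delta)$. Define the event
$$\mathcal E=\{\|\bar w_S\|^2\le d\epsilon_0^2\text{ for all supports }S\}.$$
For a projection $P$ of rank $r$, Hsu et al. (2012) show that
$$\Pr\big(\|Pw\|^2>\sigma^2(r+2\sqrt{rt}+2t)\big)\le e^{-t}.$$
Take $r=2d$ and $t=2d\log(p/\delta)$. The threshold is at most $\sigma^2(2r+3t)\le d\epsilon_0^2$. At most $(p^2/4)^d$ supports have a given $d$, so
$$\Pr(\mathcal E^c)\le\sum_{d\ge1}(\delta^2/4)^d\le\delta/2.$$

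With $U=S\cup S^*$,
$$\Delta(S)=\big\|\Pi^\perp[S]\xi^*+(\Pi[U]-\Pi[S])w\big\|^2-\big\|(\Pi[U]-\Pi[S^*])w\big\|^2.$$
Both noise terms are projections of $\bar w_S$. On $\mathcal E$, their norms are at most $\sqrt d\,\epsilon_0\le\sqrt{D(S)}/10$. This proves (2). ∎

## Appendix B. Proof of Proposition 2

Fix $S\ne S^*$ and $\xi=x_M\alpha\ne0$. For $i\in F$ and $j\in M$, we have $|\langle\Pi^\perp[S-i]x_j,\xi\rangle|\le m_i(\xi)$. Multiplying by $|\alpha_j|$ and summing over $j$ gives
$$m_i(\xi)\ge\frac{\mathcal L(S-i;\xi)}{\|\alpha\|_1}\ge\frac{\mathcal L(S;\xi)}{\|\alpha\|_1}>0.\tag{6}$$

**(a)** Let $a=\Sigma^{S-i}_{i,M}(\Sigma^{S-i}_{M,M})^{-1}$. Then
$$\langle\Pi^\perp[S-i]x_i,\xi\rangle=\sum_{j\in M}a_j\langle\Pi^\perp[S-i]x_j,\xi\rangle.$$
Hence $c_i(\xi)^2\le m_i(\xi)^2\|a\|_1^2/\Sigma^{S-i}_{i,i}$. Choose $i$ to attain the minimum in (3).

**(b)** Components of $\xi$ along the columns in $S\cap S^*$ affect none of the quantities involved. By (1), the stated property says that $\min_ic_i(x_M\alpha)/m_i(x_M\alpha)<1$ for all $S\ne S^*$ and all unit vectors $\alpha$. This function is continuous in $\alpha$ by (6), so its supremum is attained.

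**(c)** Let $r=\Pi^\perp[S]\xi$, and let $h\in\mathbb R^F$ contain the coefficients on $F$ in the regression of $\xi$ on $S$. Put $\tilde x_l=\Pi^\perp[S\cap S^*]x_l$. Then
$$\tilde x_M\alpha=r+\tilde x_Fh,\qquad r\perp\tilde x_i\ \ (i\in F).$$
For every $t\ge0$,
$$\mathcal L(S-i+j;\xi)\le\|r+h_i\tilde x_i-t\alpha_j\tilde x_j\|^2.$$
Expand the square, average over $j\in M$, and sum over $i\in F$. Since $\|\tilde x_l\|\le1$,
$$\sum_i\big(m_i(\xi)^2-c_i(\xi)^2\big)\ge2t\|r\|^2+\frac{2t}d\|\tilde x_Fh\|^2-t^2\|\alpha\|^2-\|h\|^2.$$
Take $t=\|r\|^2/\|\alpha\|^2$. By (5), $\|r\|^2\ge2\rho\|\alpha\|\|h\|$, so the right side is at least $(4\rho^2-1)\|h\|^2$. Since $c_i(\xi)\le|h_i|$ and $4\rho^2\ge1$, we obtain $\sum_im_i(\xi)^2\ge4\rho^2\sum_ic_i(\xi)^2$. ∎

The averaging in (c) is similar to the arguments of Jain et al. (2011) and Axiotis and Sviridenko (2021).

## Appendix C. Proof of Theorem 3

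Write $\theta=\theta_\tau$ and $\epsilon^2=10\sigma^2\Lambda$. Then
$$\epsilon_0\le\epsilon\le(1-\theta)\rho b/10.$$
We work on $\mathcal E$, where (2) holds. For $S\ne S^*$, put
$$q(S)=\frac{D(S)}{\|\beta_M\|_1}\ge\frac{\rho\|\beta_M\|^2}{\|\beta_M\|_1}\ge\rho b.\tag{7}$$

**Step 1: approximation by a noiseless response.** We claim that, outside a further event of probability at most $\delta/2$, each $S\ne S^*$ has a vector $\xi=x_M\alpha$ such that
$$\mathcal L(S;\xi)\ge0.81D(S),\qquad\|\alpha\|_1\le1.1\|\beta_M\|_1,\tag{8}$$
and, for every $\pi$ allowed in (4),
$$\|c(y)-c(\xi)\|_\pi\le\epsilon,\qquad\|m(y)-m(\xi)\|_\pi\le\epsilon.\tag{9}$$

Suppose first that $\Lambda=\log(\binom pk/\delta)$. There are at most $k\binom pk\le\binom pk^2$ vectors $u_{l|S-i}$. Each satisfies $|\langle u_{l|S-i},w\rangle|\le\epsilon$ except with probability $2e^{-5\Lambda}$. A union bound proves the claim with $\alpha=\beta_M$.

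Otherwise, $\epsilon^2=\tau\epsilon_0^2/\rho$. Write $\Pi[S\cup S^*]w=x_{S\cup S^*}h$ and take $\alpha=\beta_M+h_M$. By (5),
$$\|h_F\|^2+\|h_M\|^2\le\|\bar w_S\|^2/\rho\le d\epsilon^2/\tau.$$
Therefore $\|h_M\|_1\le d\epsilon\le\|\beta_M\|_1/10$. Also
$$\|\Pi^\perp[S]x_Mh_M\|\le\|\bar w_S\|\le\sqrt{D(S)}/10.$$
These two bounds give (8).

For $i\in F$ and $l\in M\cup\{i\}$, the vector $u_{l|S-i}$ lies in the span of $x_{S\cup S^*}$ and is orthogonal to $x_{S-i}$. Hence
$$|\langle u_{l|S-i},y-\xi\rangle|=|h_i\langle u_{l|S-i},x_i\rangle|\le|h_i|.$$
Since $\sum_i\pi_ih_i^2\le(\tau/d)\|h_F\|^2\le\epsilon^2$, (9) follows.

**Step 2: progress in one exchange.** Choose $\pi$ with $\|c(\xi)\|_\pi\le\theta\|m(\xi)\|_\pi$, and write $q=q(S)$. By (6) and (8), $\|m(\xi)\|_\pi\ge0.73q$. Since $\epsilon\le0.1(1-\theta)q$, (9) gives
$$\|m(y)\|_\pi-\|c(y)\|_\pi\ge0.53(1-\theta)q,\qquad\|m(y)\|_\pi\ge0.63q.$$
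The best exchange lowers the loss by at least the $\pi$-average of $m_i(y)^2-c_i(y)^2$. By (2), this average is at least
$$\frac{1-\theta}3\,q^2\ge\frac{1-\theta}5\cdot\frac{\Delta(S)^2}{\|\beta_M\|_1^2}>0.$$
Thus SWAP does not stop at any $S\ne S^*$. By (2), it does stop at $S^*$.

**Step 3: counting.** We have $\Delta(S)\ge0.8\rho\|\beta_M\|^2$. Lemma 6, with $\Phi_t=\Delta(S^{(t)})$, $a=0.8\rho$ and $a'=(1-\theta)/5$, bounds the number of exchanges by $25k/(\rho(1-\theta))$. ∎

## Appendix D. Proof of Theorem 4

We arrange the inactive variables on a cycle, so that each is held in place by its neighbors. One weak variable allows the cycle to unravel when there is no noise. Noise collected from the other variables then strengthens it.

Let $B=1.45$, and let $\eta\in(0,0.05]$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $\eta$. Terms $o(1)$ vanish as $k\to\infty$ with $\eta$ fixed, uniformly in $N$.

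### D.1 The Construction

Give each inactive variable $i$ a *position* $t(i)\in\mathbb Z_k$. Each even position other than $0$ has $N$ variables, and every other position has one. Call the variable at position $0$ the weak variable, and denote it by $i_0$.

Let $\mathsf A$ be the adjacency matrix of the cycle $\mathbb Z_k$, let $\chi_t=(-1)^t$, and let $\iota$ be the indicator vector of position $0$. Put
$$\Gamma=4I-\mathsf A-\eta k^{-1/2}(\chi\iota^T+\iota\chi^T),\qquad E_{il}=\mathbf 1\{i=l\}+\Gamma_{t(i),t(l)}.$$
Then $1.9I\preceq\Gamma\preceq7I$ and $E\succeq I$.

Take the active columns $x_j$ to be orthonormal, and let $v=k^{-1}\sum_{j\in S^*}x_j$. Choose vectors $e_i$ orthogonal to them, with Gram matrix $E$. The inactive columns are
$$x_i=B_iv+e_i,\qquad B_{i_0}=0,\qquad B_i=B\ \ (i\ne i_0).$$
Their squared norms lie in $[1,6]$. Rescaling them changes neither the losses nor (3), and changes $\rho$ by a bounded factor, so we leave them unnormalized. All active coefficients equal a number $b$ chosen below.

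If $h$ is supported on $S^*\cup F$, where $F$ is a set of at most $k$ inactive variables, then
$$\|xh\|^2\ge\big\|h_{S^*}+k^{-1}\langle B_F,h_F\rangle\mathbf 1\big\|^2+\|h_F\|^2.$$
Hence $\|h_F\|\le\|xh\|$ and $\|h_{S^*}\|\le(1+B)\|xh\|$. This proves $\rho\ge c$.

### D.2 The Bound on $\gamma_k$

Fix $S\ne S^*$. Let $z=E_{FF}^{-1}B_F$, and let $\ell_i=((E_{FF}^{-1})_{ii})^{-1/2}$ be the distance from $e_i$ to the span of the other $e_l$, $l\in F$. Then $\ell_i^2\le5$.

In the regression of $x_i$ on $S^*\cup(F-i)$, each active coefficient equals $z_i\ell_i^2/k$. Also $\Sigma^{S-i}_{i,i}\ge\ell_i^2$. The ratio in (3) is therefore at most $z_i^2\ell_i^2$. It suffices to find $i\in F$ with $|z_i|\ell_i\le0.98$.

Let $F'=F\setminus\{i_0\}$, and let $n_t$ count the members of $F'$ at position $t$. Consider a linear system with matrix $E_{F'F'}$ whose right side $f_t$ depends only on the position. Its solution equals $V_t/n_t$ at each variable in position $t$, where $V_t=0$ at empty positions and
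$$(4+1/n_t)V_t=f_t+V_{t-1}+V_{t+1}\tag{10}$$
at occupied ones. Iterating (10) shows that $V\ge0$ when $f\ge0$, and that
$$|V_t|\le\frac14\sum_{r\ge0}2^{-r}\max_{\operatorname{dist}(s,t)\le r}|f_s|.\tag{11}$$

Let $V^0$ be the solution for $f\equiv B$, so that $0\le V_t^0\le B/2$. Call an occupied position *defective* if $n_t\ge2$ or it has an empty neighbor. By (10), $V_t^0/n_t$ is at most $2B/9$ in the first case and $0.3B$ in the second. Note that $0.3B\sqrt5<0.973$.

If $i_0\notin F$, then $z_i=V^0_{t(i)}/n_{t(i)}$. Position $0$ is empty, so a defective position exists, and we are done.

Suppose now that $i_0\in F$. Block inversion gives
$$z_{i_0}\ell_{i_0}^2=V_1^0+V_{-1}^0+\eta k^{-1/2}\langle\chi,V^0\rangle.\tag{12}$$
Since $\Gamma\succeq1.9I$ and $i_0$ is alone at its position, $\ell_{i_0}^2\ge2.9$. In particular, $z_{i_0}=O(1+\eta\sqrt k)$. The other entries of $z$ are given by (10) with
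$$f_t=B+z_{i_0}\big(\mathbf 1\{t=\pm1\}+\eta k^{-1/2}\chi_t\big).$$
Call a position *far* if its distance from $0$ exceeds $k^{1/4}$. There are two cases.

- **Some far position is defective.** By (11), a variable there has $|z_i|\le0.3B+O(\eta^2)+o(1)$. Thus $|z_i|\ell_i\le0.98$.
- **No far position is defective.** The far positions form an arc, so they are either all empty or all singly occupied. In the latter case, $\Psi=V^0-B/3$ is bounded and satisfies $5\Psi_t=\Psi_{t-1}+\Psi_{t+1}$ on the arc. It therefore decays geometrically away from the two ends. In either case, $\langle\chi,V^0\rangle=O(k^{1/4})$. By (12), $|z_{i_0}|\ell_{i_0}\le(B+o(1))/\sqrt{2.9}<0.98$.

Hence $\gamma_k\le0.98^2<0.97$.

### D.3 The False Stopping Point

Let $\zeta_i=\langle e_i,w\rangle$. Form $S$ by taking, at each position, the variable with the largest $\zeta_i$. We index vectors on $S$ by position.

By the form of $E$, the $\zeta_i$ are distributed as $\zeta_i'+\zeta''_{t(i)}$, where $\zeta'\sim N(0,\sigma^2I)$ and $\zeta''\sim N(0,\sigma^2\Gamma)$ are independent. The maximum of $N$ independent standard normal variables has mean $\mu_N\asymp\sqrt{\log N}$ and variance at most one. Hence $\langle\chi,\zeta_S\rangle$ has mean $(k/2-1)\sigma\mu_N$ and variance $O(k\sigma^2)$. Define $b$ by
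$$\frac{bB}{1+B^2/3}=\frac{\eta}{7\sqrt k}\,(k/2-1)\,\sigma\mu_N.\tag{13}$$
Then $b^2\asymp\eta^2\sigma^2k\log N$, so $b^2\ge c\sigma^2\log\binom pk$.

With probability tending to one, the following hold:

- $\langle\chi,\zeta_S\rangle$ is $1+o(1)$ times its mean;
- all $|\zeta_i|$, and all $|\langle x_j,w\rangle|$ with $j\in S^*$, are $O(\sigma\sqrt{\log(kN)})=o(b)$.

We work on this event.

**The fitted coefficients.** Let $h$ be the least-squares coefficients on $S$, let $r$ be the residual, and let $\phi=\langle v,r\rangle$. Since $x_S^Tx_S\succeq2.9I$ and the entries of $x_S^Ty$ are $O(b)$, we have $\|h\|=O(b\sqrt k)$. Moreover,
$$\phi=b-k^{-1}\langle B_S,h\rangle+o(b).$$
The normal equations are $(I+\Gamma)h=\phi B_S+\zeta_S$, or equivalently
$$(5I-\mathsf A)h=\phi B\mathbf 1+\zeta_S+\eta k^{-1/2}h_0\chi+\psi\iota,\qquad\psi=\eta k^{-1/2}\langle\chi,h\rangle-\phi B.\tag{14}$$
In particular, $\psi=O(b\sqrt k)$. The vectors $\mathbf 1$ and $\chi$ are orthogonal eigenvectors of $5I-\mathsf A$, with eigenvalues $3$ and $7$.

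Pairing (14) with $\mathbf 1$ gives $k^{-1}\langle\mathbf 1,h\rangle=\phi B/3+o(b)$. Hence
$$\phi=\frac{b}{1+B^2/3}+o(b).$$
Pairing (14) with $\chi$ and using (13) gives
$$\Big(1-\frac\eta{7\sqrt k}\Big)\psi=\frac\eta{7\sqrt k}\langle\chi,\zeta_S\rangle-\phi B+\frac{\eta^2}7h_0=\frac{\eta^2}7h_0+o(b).$$
Since $\|(5I-\mathsf A)^{-1}\|_{\infty\to\infty}\le1/3$, (14) now yields
$$\|h-(\phi B/3)\mathbf 1\|_\infty\le\eta^2|h_0|+o(b).$$
Reading this first at position $0$, we obtain $h_t=\phi\,(B/3+O(\eta^2)+o(1))$ uniformly in $t$.

The diagonal entries of $(5I-\mathsf A)^{-1}$ equal $k^{-1}\sum_s(5-2\cos(2\pi s/k))^{-1}$, which tends to $21^{-1/2}$. Thus $\ell_i=21^{1/4}+O(\eta)+o(1)$ for $i\in S$. Write $c_i=c_i(y)$, so that $c_i\ge h_i\ell_i$. Because $21^{1/4}B/3>1.03$, we have
$$0.47\phi\le h_i\le0.49\phi,\qquad c_i\ge1.02\phi\qquad(i\in S).$$

**No exchange helps.** By (1), we must show that $|\langle u_{j|S-i},y\rangle|\le c_i$ for all $i\in S$ and $j\notin S$.

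1. *The variable $j$ is active.* The vector $x_j-v$ is orthogonal to $\xi^*$ and to all inactive columns. Thus $\|\Pi[S]x_j\|\le k^{-1/2}$ and $\langle x_j,r\rangle=\phi+o(b)$. It follows that
$$|\langle u_{j|S-i},y\rangle|\le\frac{\phi+o(b)+k^{-1/2}c_i}{\sqrt{1-1/k}}<c_i.$$

2. *The variables $j$ and $i$ share a position.* The columns $x_j$ and $x_i$ have equal norms and equal projections onto the span of $x_{S-i}$. Replacing $x_i$ by $x_j$ decreases $\langle\Pi^\perp[S-i]x_i,y\rangle$ by $\zeta_i-\zeta_j$. This decrease is non-negative and $o(b)$, while the inner product is at least $h_i$. Its absolute value therefore does not increase.

3. *The variable $j$ shares a position with $l\in S-i$.* The vector $x_j-x_l$ has squared norm $2$ and inner product $-1$ with $x_l$. It is orthogonal to $\xi^*$ and to the other columns in $S$. Hence
$$\|\Pi^\perp[S-i]x_j\|^2\ge2-1/2.9>1.28^2.$$
Let $h'$ be the least-squares coefficients on $S-i$, with $h'_i=0$. Then $\langle x_j,\Pi^\perp[S-i]y\rangle=h_l'+o(b)$. Since $\|x_S(h-h')\|=c_i$, we have $|h_l'|\le h_l+c_i/\sqrt{2.9}\le1.07c_i$. Thus
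$$|\langle u_{j|S-i},y\rangle|\le\frac{1.07c_i+o(b)}{1.28}<c_i.$$

So SWAP stops at $S$. ∎

## Appendix E. Proof of Theorem 5

It suffices to consider the first $T$ iterations. Write $\theta=\theta_k$, $W=w+3\sigma g_0$ and $\omega_t=\sigma t^{1/4}$, so that
$$y_t=\xi^*+W+\omega_tg_t.$$
Let $r=\lceil\log(Tp^2/\delta)\rceil$.

**Step 1: the noise along the path.** Each exchange has at most $p^2$ possible outcomes. It is a fixed function of the earlier exchanges and of $W+\omega_tg_t$. Thus Lemma 8 applies with $N=p^2$ and
$$V=\sum_{t\le T}\omega_t^{-2}\le2\sqrt T/\sigma^2.$$

Index the vectors $u_{l|S^{(t)}-i}$ by $t$, by the rank of $i$ in $S^{(t)}$, and by the rank of $l$ in the complement of $S^{(t)}-i$. There are at most $Tp^2$ indices. Each defines a unit vector $u$ that is a function of the exchanges. By Lemma 8,
$$\Pr\big(|\langle u,W\rangle|>644\,\sigma T^{1/4}\sqrt r\big)\le e^{-2r}.$$
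A vector $u$ used in iteration $t$ is independent of $g_t$, so
$$\Pr\big(|\langle u,\omega_tg_t\rangle|>2\sigma T^{1/4}\sqrt r\big)\le2e^{-2r}.$$
We have $3Tp^2e^{-2r}\le\delta/2$. With probability at least $1-\delta/2$, every vector $u$ used in any iteration $t\le T$ therefore satisfies
$$|\langle u,y_t-\xi^*\rangle|\le\epsilon:=646\,\sigma T^{1/4}\sqrt r.\tag{15}$$
For $C$ large enough, the hypothesis gives $8\epsilon\le(1-\theta)\rho b$. It also implies the hypothesis of Proposition 1.

**Step 2: progress in the noiseless loss.** Assume (15), and suppose that $S=S^{(t)}\ne S^*$. By (4) and (6), some exchange has
$$s_{ij}(S;\xi^*)\ge(1-\theta)q(S),$$
where $q(S)\ge\rho b$ is defined in (7). Replacing $\xi^*$ by $y_t$ changes every score by at most $2\epsilon$. The exchange selected by RSWAP therefore has noiseless score at least
$$(1-\theta)q(S)-4\epsilon\ge\tfrac12(1-\theta)q(S).$$
Now use (1) and the inequality $z^2-z'^2\ge(z-z')^2$ for $z\ge z'\ge0$. This gives
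$$D(S^{(t)})-D(S^{(t+1)})\ge\frac{(1-\theta)^2}4\cdot\frac{D(S^{(t)})^2}{\|\beta_M\|_1^2}.$$

**Step 3: counting.** Suppose that $S^{(1)},\dots,S^{(T)}$ all differ from $S^*$. Apply Lemma 6 with $\Phi_t=D(S^{(t)})$, $a=\rho$ and $a'=(1-\theta)^2/4$. It gives $T\le16k/(\rho(1-\theta)^2)$, contradicting the definition of $T$.

Hence RSWAP visits $S^*$. By Proposition 1, outside a further event of probability at most $\delta/2$, $S^*$ uniquely minimizes $\mathcal L(\cdot\,;y)$. It is then the output. ∎

## Appendix F. Auxiliary Lemmata

**Lemma 6.** *Let $M_1,\dots,M_R$ be non-empty subsets of $S^*$, and let $a,a'>0$. Suppose that $\Phi_1,\dots,\Phi_{R+1}\ge0$ satisfy, for all $t\le R$,*
$$\Phi_t\ge a\|\beta_{M_t}\|_2^2,\qquad\Phi_t-\Phi_{t+1}\ge a'\,\frac{\Phi_t^2}{\|\beta_{M_t}\|_1^2}.$$
*Then $R\le4k/(aa')$.*

*Proof.* Starting at zero, lay out consecutive intervals $I_j$ of length $\beta_j^2$, for $j\in S^*$, in order of increasing $|\beta_j|$. Let $f=1/|\beta_j|$ on $I_j$, and let $f=0$ beyond the last interval. Then $f$ is non-increasing and $\int_0^\infty f^2=k$. Its running mean $\bar f(z)=z^{-1}\int_0^zf$ is also non-increasing.

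Put $z_t=\Phi_t/a$. The set $\bigcup_{j\in M_t}I_j$ has measure at most $z_t$, and the integral of $f$ over it is $\|\beta_{M_t}\|_1$. Hence $\|\beta_{M_t}\|_1\le z_t\bar f(z_t)$. The second hypothesis then gives
$$aa'\le(z_t-z_{t+1})\,\bar f(z_t)^2\le\int_{z_{t+1}}^{z_t}\bar f^2.$$
Sum over $t$, and apply Hardy's inequality $\int_0^\infty\bar f^2\le4\int_0^\infty f^2$ (Hardy et al., 1952, Theorem 327). ∎

**Lemma 7.** *Let $w$ be a scalar random variable as in (A3). Let $W=w+3\sigma g$, where $g\sim N(0,1)$ is independent of $w$. There is a function $\kappa$ with $0\le\kappa\le27\sigma^2$ such that*
$$\mathbb E[Wf(W)]=\mathbb E[\kappa(W)f'(W)]$$
*for every continuously differentiable $f$ for which $f$ and $f'$ grow at most polynomially.*

*Proof.* Let $s=3\sigma$, let $\varphi_s$ be the $N(0,s^2)$ density, and let $\varrho(z)=\mathbb E\varphi_s(z-w)$ be the density of $W$. Define
$$\kappa(z)=\mathbb E[W\mathbf 1\{W>z\}]/\varrho(z).$$
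This is non-negative because $W$ is centered. Since $(\kappa\varrho)'(z)=-z\varrho(z)$, the identity follows by integration by parts.

For the upper bound we may assume $z\ge0$, since the case $z<0$ follows by considering $-W$. We split $\mathbb E[W\mathbf 1\{W>z\}]$ into three terms.

- The Gaussian part is $\mathbb E[sg\mathbf 1\{W>z\}]=s^2\varrho(z)$.
- For $0<w\le z/2$, the Gaussian tail bound gives
$$w\Pr(sg>z-w\mid w)\le\frac{ws^2}{z-w}\,\varphi_s(z-w)\le s^2\varphi_s(z-w).$$
Hence $\mathbb E[w\mathbf 1\{W>z,\ w\le z/2\}]\le s^2\varrho(z)$.
- By Cauchy–Schwarz and (A3), $\mathbb E[w\mathbf 1\{w>z/2\}]\le\sigma e^{-z^2/(16\sigma^2)}$. By Jensen's inequality,
$$\varrho(z)\ge(s\sqrt{2\pi})^{-1}e^{-(z^2+\sigma^2)/(18\sigma^2)}.$$
The last term is therefore at most $3\sqrt{2\pi}\,e^{1/18}\sigma^2\varrho(z)\le s^2\varrho(z)$.

Thus $\kappa\le3s^2$. ∎

**Lemma 8.** *Let $w$ satisfy (A3), and let $g_0,\dots,g_T\sim N(0,I_n)$ be independent of each other and of $w$. Put $W=w+3\sigma g_0$. Let $\omega_1,\dots,\omega_T>0$ and $V=\sum_t\omega_t^{-2}$.*

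*Suppose that each $A_t\in\{1,\dots,N\}$ is a fixed measurable function of $A_1,\dots,A_{t-1}$ and $W+\omega_tg_t$. Let $u$ be a unit vector determined by $A=(A_1,\dots,A_T)$. Then, for every integer $r\ge\log(2NT)$,*
$$\Pr\Big(|\langle u,W\rangle|>\big(20\sigma+441\sigma^2\sqrt V\big)\sqrt r\Big)\le e^{-2r}.$$

*Proof.* The conditional probability of a sequence $a$ factors as
$$P(a\mid W)=\prod_tP_t(a_t\mid a_{<t},W).$$
As a function of $W$, each factor is the convolution of an indicator function with the $N(0,\omega_t^2I_n)$ density. It is smooth, has bounded gradient, and is either identically zero or everywhere positive. We discard sequences of probability zero.

Let $\mathcal F_t$ be generated by $W,A_1,\dots,A_t$. Differentiating the convolution gives
$$J_t:=\nabla_W\log P_t(A_t\mid A_{<t},W)=\omega_t^{-1}\,\mathbb E[g_t\mid\mathcal F_t].$$
Put $G_t=J_1+\dots+J_t$, so that $G_T=\nabla_W\log P(A\mid W)$.

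**Step 1: the gradient is small.** By Jensen's inequality, for every $\mathcal F_{t-1}$-measurable vector $v$,
$$\mathbb E[e^{\langle v,J_t\rangle}\mid\mathcal F_{t-1}]\le e^{\|v\|^2/(2\omega_t^2)}.\tag{16}$$
The left side is a sum over the values of $A_t$. Keep a single term, and take $v$ to be $\omega_t^2$ times the corresponding value of $J_t$. This gives
$$\|J_t\|^2\le2\omega_t^{-2}\log\frac1{P_t(A_t\mid A_{<t},W)}.$$

Fix $z>0$ and let $\lambda=\log(NT)+z$. The probability that some step produces an outcome of conditional probability below $e^{-\lambda}$ is at most $NTe^{-\lambda}=e^{-z}$. Outside this event, $\sum_t\|J_t\|^2\le2V\lambda$.

Let $R=4\sqrt{V\lambda}$. Let $t_*$ be the first time at which $\|G_t\|>R$, or $T$ if there is no such time. By (16), the sum $\sum_{t\le t_*}\langle G_{t-1},J_t\rangle$ is sub-Gaussian with parameter $R\sqrt V$. It exceeds $R\sqrt{2V\lambda}$ with probability at most $e^{-z}$. Outside the two exceptional events,
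$$\|G_{t_*}\|^2=\sum_{t\le t_*}\big(\|J_t\|^2+2\langle G_{t-1},J_t\rangle\big)\le(2+8\sqrt2)V\lambda<R^2,$$
so $t_*=T$. We have shown that
$$\Pr\big(\|G_T\|^2>16V(\log(NT)+z)\big)\le2e^{-z}.$$
Thus $\|G_T\|^2/(16V)$ is stochastically dominated by $\log(2NT)$ plus a standard exponential variable. The latter has $L^r$ norm at most $r$. Consequently,
$$(\mathbb E\|G_T\|^{2r})^{1/(2r)}\le\sqrt{32Vr}\le6\sqrt{Vr}.\tag{17}$$

**Step 2: integration by parts.** Let $Z=\langle u,W\rangle$. For a fixed sequence $a$ and a coordinate $l$, apply Lemma 7 in the variable $W_l$ to the function
$$u_l(a)\,\langle u(a),W\rangle^{2r-1}\,P(a\mid W).$$
This is valid because the coordinates of $W$ are independent. Summing over $a$ and $l$ gives
$$\mathbb EZ^{2r}=(2r-1)\,\mathbb E\Big[Z^{2r-2}\sum_l\kappa_l(W_l)u_l^2\Big]+\mathbb E\Big[Z^{2r-1}\sum_l\kappa_l(W_l)u_l(G_T)_l\Big].$$
Let $Q=(\mathbb EZ^{2r})^{1/(2r)}$, which is finite because $|Z|\le\|W\|$. Hölder's inequality, the bound $\kappa_l\le27\sigma^2$, and (17) give
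$$Q^2\le54r\sigma^2+162\,\sigma^2\sqrt{Vr}\;Q.$$
Hence $Q\le\sigma\sqrt{54r}+162\sigma^2\sqrt{Vr}$. Markov's inequality gives $\Pr(|Z|>eQ)\le e^{-2r}$, which proves the lemma. ∎
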